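# Sharp Safety Margins for Fully Actuated Linear Systems under Unknown False Data Injection Attacks on a Fraction of Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely any controller can hold a continuous-time linear system to a reference on $[0,T]$, with a fixed failure probability below $1/2$, when some sensors lie. The system is fully actuated, with isotropic Gaussian noise and unconstrained inputs. Each coordinate is measured by $N$ identical sensors, and a causal adversary controls an unknown fixed set containing at most a fraction $\alpha<1/2$ of them. When $T\to\infty$ and $N$ outgrows every power of $\log T$, we determine when the optimal margin diverges and find its exact first-order asymptotics when it does. For polynomial $N$ it grows like $\sqrt{\log\log T}$. It stays bounded if and only if $N\ge\exp(T^c)$ for some $c>0$, although it would tend to zero if the compromised set were known. The lower bound is an explicit attack. The matching controller is not computationally efficient.

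## I. Introduction

A control system is safe when its state avoids a forbidden region throughout its mission. False data injection (FDI) attacks threaten safety by changing what the sensors report. The usual defense is redundancy, and we study how much safety redundancy can buy.

Observability conditions for resilient estimation appear in [2], [3]. Under Gaussian noise, [4] asymptotically matches the worst-case time-averaged error of an oracle that knows the attacked sensors. Optimal error exponents for a static state are found in [5], and [6] treats corruptions at random time steps. These criteria do not determine the largest error over a long horizon, which is what decides safety.

Li, Niu and Clark [1] constrain the probability of ever leaving a safe set. Their model is in continuous time, and their adversary knows the whole past and fixes one attack pattern from a known list. They give sufficient conditions for safety, based on a Kalman filter for each pattern and each pair of patterns. They do not determine which safety specifications can be met at all. As sensors are added, all of their filter covariances vanish, so one might expect a better controller to make the safety margin vanish too.

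We show that no controller can. Consider a fully actuated plant with isotropic process noise, unconstrained inputs and $N$ identical sensors per coordinate, of which any fraction $\alpha<1/2$ may be compromised. Let $\sigma_w,\sigma_v$ be the noise intensities, and put

$$
\lambda=\log\frac1{1-\alpha},\qquad
\Psi=\sqrt{\frac{\log T}{\log N}}+\log\Big(1+\frac{\log T}{\log\log N}\Big).
$$

We make two contributions. First, if $N,T,\Psi\to\infty$, every policy with a fixed failure probability below $1/2$ needs a margin of at least

$$
(1-o(1))\sqrt{\lambda\sigma_w\sigma_v\Psi/2}.
$$

Second, if also $\log N/\log\log T\to\infty$, some policy attains this margin, including the constant. For such $N$, a bounded margin is attainable when $\Psi$ is bounded.

The closest techniques come from robust statistics. Kane et al. [7] estimate a mean online, in discrete time, from persistently corrupted sensors. With exponentially many sensors, their total error does not depend on the number of rounds. Applying their bound, or a plain median, to samples of period $\tau$ gives a margin of order $\tau^{-1/2}+\sqrt{\tau\log T}$. This is at best $(\log T)^{1/4}$, and we know of no better earlier bound in our setting. Luo and Gao [8] show that contamination can hide a Gaussian mean shift of order $1/\sqrt{\log N}$, and that tail quantiles expose larger shifts. Their idea underlies the first term of $\Psi$ and our alarms. We also use Huber's contamination mixtures [9], the deletion of suspicious samples [10], and Ville's martingale tests [11].

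The second term of $\Psi$ comes from causality. The adversary can forge a fast excursion of the state, but the forgery leaves a trace in the tails of the readings. To make that trace ambiguous, the adversary must also leave it on genuine excursions, without knowing which of them will continue. As an excursion grows, fewer false starts remain, and the adversary can afford a stronger trace. Summing the gains over these scales gives an iterated logarithm.

Section II sets up the problem. Section III constructs the attack and Section IV the controller. Section V works out the consequences, and Section VI concludes. Two proofs are deferred to the appendix.

## II. System Model and Problem Statement

This section specializes the model of [1] to replicated sensors and defines the optimal margin.

### A. System and Adversary Models

The state $x(t)\in\mathbb R^n$ and the integrated outputs satisfy

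$$
dx=(Ax+Bu)\,dt+\sigma_w\,dW,\qquad dY_{ik}=(x_i+a_{ik})\,dt+\sigma_v\,dV_{ik},
$$

for $i\le n$ and $k\le N$. Here $(W,V)$ is a standard Brownian motion, $\sigma_w,\sigma_v>0$, $A$ is arbitrary, and $B$ has full row rank. The reference $r$ is continuously differentiable, and $x(0)=r(0)$.

Write $x=x^u+z$, where $\dot x^u=Ax^u+Bu$ and $x^u(0)=x(0)$. The controller knows $x^u$, so it can form $Y^\circ_{ik}=Y_{ik}-\int x^u_i\,dt$. A *policy* is a measurable nonanticipating function of $Y^\circ$ and an independent random seed. This includes every output feedback law whose closed loop has a unique strong solution.

Fix $\alpha\in(0,1/2)$. An *attack pattern* contains at most $\alpha N$ sensors of each coordinate. An *attack* is a fixed pattern together with a signal $a$ supported on it. The signal has integrable paths and is progressively measurable for a filtration in which $(W,V)$ is Brownian. Thus the adversary may use the entire past, but not the future.

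### B. Problem Formulation

Fix $\epsilon\in(0,1/2)$. A margin $L$ is *feasible* if some policy satisfies

$$
\sup_{\text{attacks}}\Pr\Big(\sup_{t\le T}\|x(t)-r(t)\|_\infty>L\Big)\le\epsilon. \tag{1}
$$

This is the safety constraint of [1] for a tube around $r$. It also gives reachability of any goal set containing the final cross-section of the tube. Let $L^*(N,T)$ be the infimum of the feasible margins.

Limits are taken along sequences $(N,T,L)$, with the plant and $\alpha$ fixed. Measuring length in units of $\sqrt{\sigma_w\sigma_v}$ and time in units of $\sigma_v/\sigma_w$ changes $\Psi$ by a factor $1+o(1)$. The proofs therefore take $\sigma_w=\sigma_v=1$.

We write $\ell=\log T$, and $\delta>0$ denotes a small fixed number. Constants in $O(\delta)$ depend only on $\alpha$. Other constants may also depend on $\delta$ and the plant. We use Girsanov's theorem [12] and Ville's inequality [11]: a nonnegative martingale starting at $1$ ever exceeds $b$ with probability at most $1/b$. Auxiliary notation is local to each of the next two sections.

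## III. Attack Strategy and Lower Bound

In this section $N,T,\Psi\to\infty$. We attack only the sensors of the first coordinate. Set

$$
\mu=\lambda-4\delta,\qquad 1-\beta=e^{-\mu-3\delta},
$$

so that $0<\beta<\alpha$. Let $\zeta_k=Y^\circ_{1k}-\int z_1\,dt$. Under the attack-free law $P$, the $\zeta_k$ are independent Brownian motions.

### A. Attacks from Martingales

We first give a causal form of the contamination mixture of [9].

**Lemma 1.** *Let $G_k=1+\int g_k\,d\zeta_k$, for $k\le N$, be $P$-martingales with all moments finite and $G_k>1-\beta$. Apart from a component of weight $o(1)$, the law with density $\prod_kG_k$ is a mixture of laws produced by attacks.*

*Proof.* We have

$$
\prod_kG_k=\sum_{\mathcal A\subseteq\{1,\dots,N\}}\beta^{|\mathcal A|}(1-\beta)^{N-|\mathcal A|}\prod_{k\in\mathcal A}\frac{G_k-1+\beta}{\beta}.
$$

The factors in the last product are positive orthogonal martingales, so the product is a density process. By Girsanov's theorem, it gives $\zeta_k$ the drift $g_k/(G_k-1+\beta)$ for $k\in\mathcal A$ and leaves all other noises Brownian. Since $\beta<\alpha$, the sets with $|\mathcal A|>\alpha N$ have total weight $o(1)$. ∎

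### B. Construction of the Excursion

Let $\ell_N=\min\{\ell,\log N\}$. Put $R_0=\ell$ and $R_l=\frac12\ell_N(1+\delta)^{1-l}$ for $l\ge1$. Let $J$ be the last index with

$$
R_J\ge2\mu^2\delta^{-2}\log\log N.
$$

Our assumptions imply $\ell_N/\log\log N\to\infty$, so $J\ge1$ eventually. Define $v_{-1}=0$ and

$$
v_0=\frac{\mu^2}{2(1+\delta)\ell_N},\qquad
v_l=\frac{\mu^2}{2(1+\delta)R_l}\quad(l\ge1),\qquad
E_l=\frac{R_l-R_{l+1}}{1+\delta}.
$$

**Lemma 2.** *There is an increasing, continuous, piecewise smooth function $D$ on an interval $[0,t_*]\subseteq[0,1]$, with $D(0)=0$, and a division of this interval into stages $0,\dots,J$, such that:*

1. *the integral of $D^2$ up to the end of stage $l$ is at most $v_l$;*
2. *for $\varphi=\dot D\mathbf e_1-DA\mathbf e_1$, the integral of $\frac12|\varphi|^2$ over stage $l$ is $(1+o(1))E_l$, uniformly in $l$;*
3. *$D(t_*)^2\ge(2\lambda-O(\delta))\Psi$.*

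*Proof.* In stage $l$ let $\dot D=\kappa_l(1+D)$, where $\kappa_l^2=2E_l/(v_l-v_{l-1})$. End the stage when $\int_0^t(1+D)^2=v_l$. This gives item 1 and $t_*\le v_J\to0$. The integral of $\frac12\dot D^2$ over the stage is exactly $E_l$. Since $\min_l\kappa_l\to\infty$, item 2 follows.

Stage $l$ increases $\frac12(1+D)^2$ by $\sqrt{2E_l(v_l-v_{l-1})}$. This equals

$$
\frac{\mu}{1+\delta}\sqrt{\frac{\ell}{\ell_N}-\frac12}\quad(l=0),\qquad
\frac{\mu\delta}{(1+\delta)^2}\quad(l\ge2).
$$

Also $J\ge\delta^{-1}\log(\ell_N/\log\log N)-O(1)$. Finally,

$$
\sqrt{\ell/\ell_N}+\log(\ell_N/\log\log N)=(1+o(1))\Psi,
$$

because $\log(\ell/\ell_N)=O(\log\Psi)$. Summing over the stages gives item 3. ∎

Place a copy of $D$ and $\varphi$ in each *window* $[j,j+t_*]$, for $0\le j<\lfloor T\rfloor$. Adding $\int\varphi$ to $W$ in a window adds $D\mathbf e_1$ to $z$ there.

We use rejection sampling to select windows in which the true noise resembles this excursion. Let

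$$
Z_{jl}=\exp\Big(\int\varphi\cdot dW-\tfrac12\int|\varphi|^2\Big),\qquad Z_j=\prod_lZ_{jl},
$$

where the integrals run over stage $l$ of window $j$. Take independent coins $U_{jl}$, uniform on $[0,1]$. Window $j$ *passes* stage $l$ if $U_{jl}e^{R_l-R_{l+1}}\le Z_{jl}$. It is *live* in a stage if it has passed all earlier ones, and *complete* if it passes all stages. Put $c_*=e^{\ell-R_{J+1}}$.

**Lemma 3.** *A window is live in stage $l$ with probability at most $e^{R_l}/T$. Moreover, $P(j\text{ complete}\mid W)\le Z_j/c_*$. The number $\mathcal N$ of complete windows satisfies $c_*\mathcal N/\lfloor T\rfloor\to1$ in $L^1$.*

*Proof.* The first two claims follow from the independence of the stages and $\mathbb E Z_{jl}=1$.

Under the law $Z_{jl}\cdot P$, the variable $\log Z_{jl}$ has mean $(1+o(1))E_l$ and variance $(2+o(1))E_l$. By Chebyshev's inequality, it exceeds $(1+\delta)E_l=R_l-R_{l+1}$ with probability $O(1/E_l)$. Hence stage $l$ is passed with $P$-probability at least $(1-O(1/E_l))e^{R_{l+1}-R_l}$.

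Since $\sum_l1/E_l\to0$, a window is complete with probability $(1-o(1))/c_*$. The count $\mathcal N$ is binomial with mean $(1-o(1))e^{R_{J+1}}\to\infty$, which proves the last claim. ∎

### C. Attack Design and Safety Violation

In window $j$ put $\Lambda_{kj}(t)=-\int_j^tD\,d\zeta_k$. Sensor $k$ has a *hit* at the first time $\sigma$ when $\Lambda_{kj}=\mu$, provided the window is then live. A hit is *served* unless

- (a) it occurs in stage $0$ and $\log N<\ell$, or
- (b) this sensor already has $K=\lceil\log N\rceil$ served hits.

Set $\gamma=\delta/v_J$ and $\omega=e^{-\delta^2/(2v_J)}$. Then $\gamma\ge1$ eventually, and $\omega\le(\log N)^{-2}$.

Define a martingale $H_k$ starting at $1$. At each served hit, add to it the process

$$
\omega\Big[\exp\Big(\gamma(\Lambda_{kj}(t)-\mu)-\frac{\gamma^2}2\int_\sigma^tD^2\Big)-1\Big],\qquad t\ge\sigma,
$$

stopped at the end of the window. Define $H^j_k$ on $[0,j+t_*]$ in the same way, except that window $j$ is treated as live throughout and every hit in it is served. Both processes are at least $1-(K+1)\omega\ge e^{-\delta}$.

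Throughout window $j$,

$$
H^j_k\ge e^\delta(1-\beta)e^{\Lambda_{kj}}. \tag{2}
$$

Indeed, with $b=\Lambda_{kj}-\mu$, the right side equals $e^{b-2\delta}$. If $b\le\delta$, it is at most $e^{-\delta}$. If $b>\delta$, then

$$
H_k^j\ge\omega e^{\gamma b-\gamma^2v_J/2}=e^{\gamma(b-\delta)}\ge e^{b-\delta}.
$$

**Theorem 1.** *Suppose $N,T,\Psi\to\infty$ and $\limsup L^2/\Psi<\lambda\sigma_w\sigma_v/2$. For every policy, some attack causes a violation of margin $L$ with probability at least $1/2-o(1)$.*

*Proof.* By Lemma 2, we can choose $\delta$ so that $D(t_*)>2L$ eventually.

*The attacks.* Let $P_*$ have density $\prod_kH_k$. Lemma 1 applies to it.

For each $j$, let $W'=W+\int\varphi$ and $\zeta'_k=\zeta_k-\int D$, with the shifts made in window $j$ only. Let $P_j$ have density $\prod_kG_k$, where

$$
G_k=H_k^j(W',\zeta')\exp\Big(\int_j^tD\,d\zeta_k-\tfrac12\int_j^tD^2\Big).
$$

The exponential is $1$ before time $j$, and $G_k$ is stopped at $j+t_*$. In Itô's product rule, the drift of $\zeta'_k$ cancels the cross variation, so $G_k$ is a martingale driven by $\zeta_k$. The exponential is at least $e^{-\Lambda_{kj}(\zeta')}$, so (2) gives $G_k>1-\beta$. Lemma 1 therefore applies to $P_j$ as well. By Girsanov's theorem, the law of $(W',\zeta')$ under $P_j$ has density $Z_j\prod_kH_k^j$ with respect to $P$.

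*Comparison.* Up to time $j+t_*$, the noises $(W,\zeta)$ and $(W',\zeta')$ produce the same $Y^\circ$, and hence the same input. At that time they produce first coordinates that differ by more than $2L$.

Let $F_j$ be the event that the margin is respected at time $j+t_*$. If the primed noises lie in $F_j$, the true state violates the margin. Neither $F_j$ nor $H^j_k$ depends on the coins of window $j$. Lemma 3 thus gives

$$
\begin{aligned}
P_j(\text{violation})&\ge\mathbb E\Big[Z_j\,1_{F_j}\prod_kH_k^j\Big]
\ge c_*\,\mathbb E\Big[1_{\{j\text{ complete}\}}1_{F_j}\prod_kH_k^j\Big]\\
&\ge c_*\,P_*(\text{safe},\ j\text{ complete},\ \text{all hits in window }j\text{ served}).
\end{aligned} \tag{3}
$$

The last step holds because $H^j_k=H_k$ when window $j$ is complete and all its hits are served.

*Unserved hits.* Under $P_*$, the process $W$ and the coins keep their law. Condition on them. In each window, $H_k$ is constant until the hit. Hence the hits of a sensor in different windows are independent and have the same probabilities as under $P$. By Ville's inequality, a hit occurs by the end of stage $l$ with probability at most $e^{-\mu^2/(2v_l)}$.

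A given window therefore contains a hit of type (a) with conditional probability at most $N\cdot N^{-1-\delta}=N^{-\delta}$.

By Lemma 3, the expected number of all other hits of one sensor is at most

$$
e^{-\delta\ell}+\sum_{l=1}^Je^{-\delta R_l}=o(1).
$$

With probability $1-o(1)$, the conditional expectation of this number, which is the same for all sensors, is at most $1$. In that case some sensor has $K$ such hits with conditional probability at most $N/K!=o(1)$. So with probability $1-o(1)$, case (b) never occurs.

Averaging (3) over $j$ and using the $L^1$ convergence in Lemma 3 yields

$$
\frac1{\lfloor T\rfloor}\sum_jP_j(\text{violation})\ge P_*(\text{safe})-o(1).
$$

By Lemma 1, the worst-case violation probability $p$ satisfies $p\ge1-p-o(1)$. ∎

These attacks use only the past of $x,u,Y$ and the coins, and the coins can be fixed by averaging. The adversary therefore needs no information beyond that allowed in [1].

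## IV. Control Strategy and Matching Upper Bound

In this section we assume

$$
T,L\to\infty,\qquad \frac{\log N}{\log\log T}\to\infty,\qquad
\liminf\frac{L^2}{\Psi}>\frac{\lambda\sigma_w\sigma_v}2. \tag{4}
$$

Since $\Psi=O(\sqrt\ell)$, we may decrease $L$ so that $L\le\ell^{1/3}$. Put $G=2L$.

The main task is to estimate one coordinate. Let $z=W+\int f\,dt$ be scalar, where $f$ is adapted and $|f|\le CL$ for a constant $C$. A set $S$ of at least $(1-\alpha)N$ sensors measures $z$ honestly. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over $f$ and over attacks.

Divide time into $M=\lceil T/\tau\rceil$ *cells* of length $\tau=1/\lceil\ell^2\rceil$. For cell $i$, let $z_i$ be the final value of $z$, let $\bar z_i$ be its average, and let $w_i$ be the increment of $W$. The averaged reading of an honest sensor is

$$
y_{ki}=\bar z_i+g_{ki}/\sqrt\tau,
$$

where the $g_{ki}$ are independent standard normals. A set $I$ of cells has *duration* $\tau|I|$. We give $\mathbb R^I$ the inner product $\langle h,y\rangle=\tau\sum_{i\in I}h_iy_i$, with norm $\|\cdot\|_I$.

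### A. Reference Path and Alarms

The first ingredient is a rough estimate that is rarely wrong.

**Lemma 4.** *There is a causal estimate $m_i$ such that, w.h.p., at most $\ell^5$ cells are **bad**, meaning that $|\bar z_i-m_i|>1$.*

The proof is in the appendix.

We next monitor the tails of the readings at several levels. Put

$$
R_1=\min\{(1-\delta)\log N,\ \ell\},\qquad R_l=R_1(1+\delta)^{1-l},\qquad \chi_l=\sqrt{2R_l},
$$

$$
R_*=\max\{(\log\ell)^{3/2},\ \tfrac14\log\log N\}.
$$

Let $J$ be the first index with $R_J\le R_*$. Then $R_J/\log\ell\to\infty$. An interval of cells is *$l$-short* if its duration is at most $\delta^2/\chi_l^2$.

**Lemma 5.** *There are causal rules for raising alarms at levels $l=1,\dots,J$ such that, w.h.p., for every $l$:*

1. *at most $e^{(1+\delta)R_l}$ alarms of level $l$ are raised;*
2. *every $l$-short interval $I$ without a level-$l$ alarm satisfies $\|\bar z-m\|_I\le(\lambda+6\delta)/\chi_l$.*

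*Proof.* Fix a level and drop its index. Let $\pi=\Pr(g\ge\chi)$ for a standard normal $g$. Then

$$
\pi\ge e^{-R}/(3\chi)\ge N^{-1+\delta/2},\qquad \ell^5\pi\to0.
$$

For each short interval $I$, fix a $1/\ell$-net of the unit sphere of $\mathbb R^I$, of size at most $(3\ell)^{|I|}$.

*The rule.* Maintain a set $\mathcal B$, initially containing all sensors. At the end of each cell, consider the short intervals that end there and contain no earlier alarm of this level. Suppose that for one of them, and some $h$ in its net, at least $\lceil e^{3\delta}\pi|\mathcal B|\rceil$ sensors of $\mathcal B$ satisfy $\langle h,y_k-m\rangle\ge\chi$. Then raise an alarm and delete exactly that many of these sensors from $\mathcal B$.

*Concentration.* Given the past at the start of $I$, the variables $\langle h,y_k-\bar z\rangle$, for $k\in S\cap\mathcal B$, are independent standard normals. For fixed $b$, we have $\Pr(g\ge\chi-b/\chi)=(1+o(1))e^b\pi$. There are $e^{O(\ell^3)}$ triples $(l,I,h)$. Chernoff's bound shows that, w.h.p., for all these triples and for $b\in\{\delta,\lambda+5\delta\}$,

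$$
\#\{k\in S\cap\mathcal B:\langle h,y_k-\bar z\rangle\ge\chi-b/\chi\}=(1+o(1))e^b\pi|S\cap\mathcal B| \tag{5}
$$

whenever $|S\cap\mathcal B|\ge N^{1-\delta/4}$. Here $\mathcal B$ is taken at the start of $I$.

*Item 1.* Let $\phi=|S\cap\mathcal B|/|\mathcal B|$, which is initially at least $e^{-\lambda}$. Let $Q=\lceil(\lambda+1)/(\delta\pi)\rceil$. We show by induction over the first $Q$ alarms that $\phi\ge e^{-\lambda-\delta}$ and $|\mathcal B|=\Omega(N)$, so that (5) remains available. The second bound holds because each alarm deletes at most a fraction $2e^{3\delta}\pi$ of $\mathcal B$.

If the interval of an alarm has no bad cell, then $|\langle h,\bar z-m\rangle|\le\delta/\chi$. By (5), at most a fraction $e^{2\delta}\pi$ of $S\cap\mathcal B$ is deleted. Thus $\phi$ is multiplied by at least

$$
\frac{1-e^{2\delta}\pi}{1-e^{3\delta}\pi}\ge e^{\delta\pi}.
$$

The alarm intervals are disjoint, so there are at most $\ell^5$ other alarms. Each multiplies $\phi$ by at least $1-O(\pi)$, for a total factor of at least $1-o(1)$. This completes the induction. After $Q$ alarms we would have $\log\phi\ge1-o(1)$, which is impossible. Since $Q\le e^{(1+\delta)R}$, item 1 follows.

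*Item 2.* If the bound fails on $I$, some $h$ in the net has $\langle h,\bar z-m\rangle\ge(\lambda+5\delta)/\chi$. By (5), at least

$$
(1-o(1))e^{\lambda+5\delta}\pi\phi|\mathcal B|\ge(1-o(1))e^{4\delta}\pi|\mathcal B|
$$

sensors of $\mathcal B$ reach the threshold. This forces an alarm in $I$. ∎

Lemma 5 says that a large discrepancy must be announced by a rare alarm. Since alarms are stopping times, the noise that follows them cannot be very atypical.

### B. Selection of Candidate Trajectories

Put $\bar\lambda=\lambda+7\delta$ and

$$
V_l=\frac{\bar\lambda^2}{2R_l},\qquad \theta_l=\frac{2R_l}{\bar\lambda}\quad(1\le l\le J),\qquad \theta_0=\sqrt{2\ell/V_1}.
$$

Choose $\rho$ with $(1-\alpha)\Pr(|g|\le\rho/4)>1/2$.

A *candidate* at cell $t$ is a triple $X=(z,\bar z,w)$ of real sequences on the cells up to $t$, with $z_0=0$, that satisfies the six conditions below. The readings, the path $m$ and the alarms are the observed ones.

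**(C1)** $|z_i-z_{i-1}-w_i|\le CL\tau$. On each interval of duration at most $1$, both $\sum w_i^2\le2$ and $\sum(\bar z_i-z_i)^2\le2$.

**(C2)** For each set $I$ of at most $\sqrt N$ cells, and each $h$ in a fixed $\frac12$-net of the unit sphere of $\mathbb R^I$ of size at most $5^{|I|}$,

$$
|\langle h,\bar z\rangle-\operatorname{median}_k\langle h,y_k\rangle|\le\rho/4.
$$

**(C3)** Item 2 of Lemma 5 holds for $\bar z$ at every level.

**(C4)** If cell $i$ is bad for $X$ and $0\le(j-i)\tau\le1/R_J$, then $|w_{i+1}+\dots+w_j|\le1$.

**(C5)** For an integer $c$ and indices $j_0\le\dots\le j_J$, write

$$
\Xi_p=\sum_{j_p<i\le j_{p+1}}\Big[\theta_p(z_{i-1}-c)w_i-\tfrac12\theta_p^2\tau(z_{i-1}-c)^2\Big].
$$

We require $\Xi_0\le(1+\delta)\ell$ whenever $|z_{j_0}-c|<2G$. For $1\le l<J$, we require

$$
\Xi_l+\dots+\Xi_{J-1}\le(1+2\delta)R_l
$$

whenever a level-$l$ alarm occurs at a cell $b$ with $b\le j_l$, $j_J\le b+1/\tau$ and $|z_b-c|<2G$.

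**(C6)** Call $N$ *moderate* if $R_*=(\log\ell)^{3/2}$, and *large* otherwise.

For moderate $N$, we require $|w_{i+1}+\dots+w_j|\le\delta G$ whenever cell $i$ has a level-$J$ alarm and $0\le(j-i)\tau\le G^{-7/4}$.

For large $N$, call a cell *active* if one of the preceding $1/\tau$ cells has a level-$J$ alarm. Let $I_j$ be the set of active cells up to $j$. For $\varsigma=\pm\frac12$, let $\mathcal M_\varsigma(x,b)$ be the density of two standard normals with correlation $\varsigma$, relative to two independent ones. This is Mehler's kernel. Define

$$
\Gamma^X_{j,\varsigma}(\nu,b)=\frac1N\sum_{k=1}^N\prod_{i\in I_j}\mathcal M_\varsigma\big(\sqrt\tau(y_{k,i-1}-\bar z_{i-1})+\nu_i,\ b_i\big).
$$

We require, for all $j$, both values of $\varsigma$, and all vectors $\nu,b$ with entries in $[-2\ell,2\ell]$,

$$
\Gamma^X_{j,\varsigma}(0,w/\sqrt\tau)\le e^L,\qquad
\Gamma^X_{j,\varsigma}(\nu,b)\ge\tfrac14\exp\sum_{i\in I_j}\big(\varsigma\nu_ib_i-\nu_i^2/8\big). \tag{6}
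$$

In the first inequality, each sensor uses its last residual to bet on the next increment of the process noise. Compromised sensors cannot profit from this bet, because they do not know the future.

**Proposition 1.** *W.h.p., the true trajectory is a candidate at every cell.*

The proof is in the appendix. The next statement is deterministic.

**Proposition 2.** *Let $\delta$ be sufficiently small, and suppose item 1 of Lemma 5 holds. Far enough along the sequence (4), any two candidates $X,X'$ satisfy $|z_i'-z_i|\le G$ for all $i$.*

*Proof.* Write $D_i=z_i'-z_i$ and $\bar D_i=\bar z_i'-\bar z_i$. Suppose that $t$ is the first index with $|D_t|>G$. Let $s<t$ be the last index with $|D_s|\le\delta G$.

By (C1), $D_i-D_{i-1}$ and $\bar D_i-D_i$ are $O(1)$. So on $[s,t]$, both $|D_i|$ and $|\bar D_i|$ lie between $\delta G-O(1)$ and $G+O(1)$. By (C2),

$$
\|\bar D\|_I\le\rho\qquad\text{whenever }|I|\le\sqrt N. \tag{7}
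$$

Hence $(s,t]$ has duration $O(G^{-2})$, and the drift allowed by (C1) totals $o(1)$ on it.

*Step 1: one candidate stands still.* Cell $s$ is bad for at least one candidate, say $X$. Let $t_1$ be the first cell in $(s,t]$ with a level-$J$ alarm, or $t$ if there is none.

Suppose $(s,t_1-1]$ had duration at least $\delta^2/(2\chi_J^2)$. It would then contain a $J$-short interval of at least that duration. On that interval, (C3) gives $\|\bar D\|\le2(\lambda+6\delta)/\chi_J$, whereas $\|\bar D\|=\Omega(G/\chi_J)$. This is a contradiction. So $(s,t_1]$ has duration at most $1/R_J$.

By (C4), $z_i=c+O(1)$ on $[s,t_1]$, where $c=\lfloor z_s\rfloor$. Put $\xi_i=z_i'-c$, so that $\xi_i=D_i+O(1)$ there.

Let $t_0+1$ be the first cell in $(s,t_1]$ that is bad for $X'$, or $t_1$ if there is none. Conditions (C1) and (C4) for $X'$ give $D_{t_1}=\xi_{t_0}+O(1)$. For $s<i\le t_0$,

$$
m_i-\bar z_i=\xi_{i-1}+O(1)=(1+o(1))\xi_{i-1}. \tag{8}
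$$

*Step 2: alarms are raised on schedule.* Put $q(j)=\tau\sum_{s<i\le j}\xi_{i-1}^2$. One cell adds $O(\tau G^2)=o(V_1)$ to this sum. Let $j_0=s$. For $l\ge1$, let $j_l$ be the first $j\le t_0$ with $q(j)\ge V_l$, or $t_0$ if there is none.

If $V_l$ is reached, then $q(j_l)=(1+o(1))V_l$. The interval $(s,j_l]$ has duration $O(V_l/G^2)$, so it is $l$-short. By (8), $\|\bar z-m\|$ on this interval is at least $(1-o(1))\bar\lambda/\chi_l$. Condition (C3) for $X$ therefore forces a level-$l$ alarm in $(s,j_l]$.

There is no level-$J$ alarm in $(s,t_0]$. Hence $V_J$ is not reached, and $j_J=t_0$.

*Step 3: growth before the last alarm.* Let $\Delta_p=\sum_{j_p<i\le j_{p+1}}\xi_{i-1}w_i'$. We apply (C5) to $X'$. Since $q(j_1)\le(1+o(1))V_1$,

$$
\Delta_0\le(2+2\delta)\ell/\theta_0=(1+\delta)\bar\lambda\sqrt{\ell/R_1}.
$$

For $p\ge1$ we have $q(j_{p+1})-q(j_p)\le(\delta+o(1))V_p$. The quadratic part of $\Xi_p$ is thus at most $(\delta+o(1))R_p$ in size. These parts sum over $p\ge l$ to at most $(1+2\delta)R_l$. Step 2 and (C5) give

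$$
\Sigma_l:=\sum_{p=l}^{J-1}\theta_p\Delta_p\le(2+4\delta)R_l=(1+2\delta)\bar\lambda\theta_l.
$$

This also holds if $V_l$ is not reached, since then $\Sigma_l=0$. For $J\ge2$, summation by parts gives

$$
\sum_{l=1}^{J-1}\Delta_l=\frac{\Sigma_1}{\theta_1}+\sum_{l=2}^{J-1}\Sigma_l\Big(\frac1{\theta_l}-\frac1{\theta_{l-1}}\Big)
\le(1+2\delta)\bar\lambda\Big(1+\frac{(J-2)\delta}{1+\delta}\Big).
$$

Here $\delta/(1+\delta)\le\log(1+\delta)$, and

$$
(J-2)\log(1+\delta)\le\log(R_1/R_*)\le\log(4\ell/\log\log N).
$$

For every $J\ge1$, it follows that $\sum_{p=0}^{J-1}\Delta_p\le(\lambda+O(\delta))\Psi+O(1)$. Expanding the squares and using (C1) gives $\xi_{t_0}^2-\xi_s^2=2\sum_p\Delta_p+O(1)$. Therefore

$$
D_{t_1}^2\le(2\lambda+O(\delta))\Psi+\delta^2G^2+O(G). \tag{9}
$$

*Step 4: growth after the last alarm.* Suppose $t_1<t$. For moderate $N$, (C6) gives $|D_t-D_{t_1}|\le2\delta G+o(1)$.

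For large $N$, there are at most

$$
\tau^{-1}e^{2R_J}\le\tau^{-1}\sqrt{\log N}\le\sqrt N
$$

active cells. Take $\nu_i=\sqrt\tau\,\bar D_{i-1}$. Then $\sum_{I_j}\nu_i^2\le\rho^2$ by (7), and $\Gamma^X_{j,\varsigma}(0,b)=\Gamma^{X'}_{j,\varsigma}(\nu,b)$. Apply the first inequality of (6) to $X$ and the second to $X'$, with $b=w/\sqrt\tau$ and both signs of $\varsigma$. This gives

$$
\Big|\sum_{i\in I_j}\bar D_{i-1}w_i\Big|\le2(L+\log4+\rho^2/8)\qquad\text{for all }j.
$$

By symmetry, the same bound holds for $w'$. Every cell of $(t_1,t]$ is active. Subtracting the sums for $j=t_1$ from those for $j=t$, we obtain

$$
D_t^2-D_{t_1}^2=2\sum_{t_1<i\le t}\bar D_{i-1}(w_i'-w_i)+O(1)=O(G).
$$

Replacing $D$ by $\bar D$ in this sum costs $O(1)$, by (C1) and the Cauchy–Schwarz inequality.

In all cases, (9) yields

$$
G^2<D_t^2\le(2\lambda+O(\delta))\Psi+O(\delta)G^2+O(G).
$$

Since $G\to\infty$ and $\liminf G^2/\Psi>2\lambda$, this is impossible for small $\delta$. ∎

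### C. Control Strategy Design and Safety Guarantee

The candidates at cell $i$ form a compact set that depends measurably on the readings. Let $\hat z_i$ be the midpoint of the range of $z_i$ over this set, or $0$ if the set is empty. Lemma 5 and Propositions 1 and 2 show that, w.h.p.,

$$
|\hat z_i-z_i|\le L\qquad\text{for all }i\le M. \tag{10}
$$

**Theorem 2.** *Under (4), some policy violates margin $L$ with probability $o(1)$, uniformly over attacks.*

*Proof.* Since $L-1$ also satisfies (4), it suffices to achieve margin $L+1$. Put $\tilde x=x-r$, and choose $u$ so that $Bu=\dot r-Ar+\bar u$. Then

$$
z:=\tilde x-\int\bar u\,dt=W+\int A\tilde x\,dt.
$$

The controller obtains readings of $z$ by subtracting the known signal $r+\int\bar u$. It runs the estimator on each coordinate. During cell $i+1$ it applies

$$
\bar u=-(\hat z_i-\hat z_{i-1})/\tau,\qquad \hat z_0=\hat z_{-1}=0.
$$

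Let $\vartheta$ be the first time at which $\|\tilde x\|_\infty=L+1$. For the analysis, set the drift of $z$ to zero after $\vartheta$. By causality, this changes no estimate made up to $\vartheta$. The drift is now bounded by $CL$, so (10) holds w.h.p. in all $n$ coordinates.

During cell $i+1$ and up to $\vartheta$, the error $\tilde x$ equals $z$ minus a convex combination of $\hat z_{i-1}$ and $\hat z_i$. W.h.p., the oscillation of $z$ over any two consecutive cells is $O(\sqrt{\tau\ell}+L\tau)=o(1)$. Hence $\|\tilde x\|_\infty\le L+o(1)$ up to $\min\{\vartheta,T\}$, which forces $\vartheta>T$. ∎

## V. Case Study

We now evaluate the two theorems for several sensor budgets.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$, and let $T\to\infty$ with $\log N/\log\log T\to\infty$.*

1. *If $\Psi\to\infty$, then $L^*(N,T)^2=(1+o(1))\lambda\sigma_w\sigma_v\Psi/2$.*
2. *$L^*(N,T)$ stays bounded if and only if $N\ge\exp(T^c)$ eventually, for some $c>0$.*

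*Proof.* Item 1 combines Theorems 1 and 2. The condition in item 2 is equivalent to boundedness of $\Psi$. If $\Psi$ is unbounded, apply item 1 along a subsequence. If $\Psi$ is bounded and $L^*\to\infty$ along a subsequence, Theorem 2 makes $L^*/2$ feasible, which is a contradiction. ∎

| Sensors per coordinate | Asymptotics of $2L^{*2}/(\lambda\sigma_w\sigma_v)$ |
|---|---|
| $\exp((\log T)^b)$, $0<b<1$ | $(\log T)^{(1-b)/2}$ |
| $T^b$, $b>0$ | $\log\log T$ |
| $\exp\exp((\log T)^b)$, $0<b<1$ | $(1-b)\log\log T$ |
| $\exp(T^b)$, $b>0$ | $O(1)$ |

The growth of the margin comes entirely from not knowing the pattern. If the pattern were known, averaging the honest readings would estimate every $\bar z_i$ within $O(\sqrt{\ell/(N\tau)})=o(1)$, w.h.p. The feedback of Theorem 2 would then achieve margin $o(1)$ in every row.

The result can also be read as a lifetime. Let $T^*(N,L)$ be the supremum of the horizons on which margin $L$ is feasible.

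**Corollary 2.** *For each $\eta\in(0,1)$ there is an $L_0$ such that, for each fixed $L\ge L_0$ and all sufficiently large $N$,*

$$
\exp\frac{2(1-\eta)L^2}{\lambda\sigma_w\sigma_v}\le\frac{\log T^*(N,L)}{\log\log N}\le\exp\frac{2(1+\eta)L^2}{\lambda\sigma_w\sigma_v}.
$$

*Proof.* Otherwise one inequality fails along a sequence with $L\to\infty$ and $N$ growing as fast as we like. Define $T$ by equality in that bound. Then $\log N/\log\log T\to\infty$ and

$$
\Psi=(1+o(1))\frac{2(1\pm\eta)L^2}{\lambda\sigma_w\sigma_v}.
$$

Feasibility is monotone in the horizon. The plus sign therefore contradicts Theorem 1, and the minus sign contradicts Theorem 2. ∎

At a fixed large margin, the safe lifetime is thus only polylogarithmic in the number of sensors.

These systems satisfy the pairwise observability assumption of [1], and the plant in its case study has the same structure. Theorem 1 applies to the controller of [1] for every choice of radii and cost matrices, and to any controller that might replace it. We have not used Theorem 1 of [1], whose filter deviation bound has no explicit dependence on $T$. Its supermartingale argument omits the Itô term in the generator.

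## VI. Conclusion

For fully actuated plants with isotropic noise and replicated sensors, we found the first-order optimal safety margin whenever it diverges, provided $N$ outgrows every power of $\log T$. In this range, not knowing the attack pattern turns a vanishing margin into an unbounded one, unless the number of sensors is exponential in a power of the horizon.

The results are asymptotic. The matching policy uses large inputs and exhaustive search, and we make no claim about its attack-free LQG cost. Efficient policies, underactuated plants and failure probabilities of at least $1/2$ remain open.

## VII. Appendix

### Proof of Lemma 4

Put $\kappa=\sqrt\tau/15$ and $K=\lceil\kappa^{-3}\rceil$.

*Concentration.* Choose $K$ distinct cells and a half-line for each. The *score* of an honest sensor is the fraction of these cells in which its noise $g_{ki}$ lies in the half-line. Let $\bar s$ be the average Gaussian measure of the half-lines. We claim that w.h.p., for every choice, all but $\kappa^2N$ honest scores lie within $\kappa$ of $\bar s$.

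First take half-lines whose measures are multiples of $1/K$. There are at most $(2M(K+1))^K=e^{O(\ell^4)}$ such choices. By Hoeffding's inequality, a given score deviates by more than $\kappa/2$ with probability at most $2e^{-K\kappa^2/2}\le\kappa^2/4$. By the same inequality, more than $\kappa^2N/2$ scores do so with probability at most $e^{-\kappa^4N/8}$. A union bound covers all these choices. Enclosing each general half-line between two such half-lines proves the claim.

*The estimator.* Maintain a set $\mathcal B$, initially containing all sensors, and work in epochs. Let $m_i$ be a median of the readings in $\mathcal B$.

Given $K$ cells of the current epoch and signs $s_i$, score each sensor by the fraction of these cells with $s_i(y_{ki}-m_i)>0$. For honest sensors, this is a score of the kind above. Suppose that for some choice, more than $N/2$ of all sensors score at least $\frac12+4\kappa$. Then delete from $\mathcal B$ every sensor scoring below $\frac12+2\kappa$, and start a new epoch.

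*The number of epochs.* When an epoch ends, more than $(\frac12-\alpha)N>\kappa^2N$ honest sensors score at least $\frac12+4\kappa$. Hence $\bar s\ge\frac12+3\kappa$, and at most $\kappa^2N$ honest sensors are deleted.

The mean score in $\mathcal B$ is at most $\frac12$, because the $m_i$ are medians. By Markov's inequality, $|\mathcal B|$ shrinks by a factor of at least $1+4\kappa$. After $\lceil1/\kappa\rceil$ completed epochs, $\mathcal B$ would have at most $N/5$ members but at least $(1-\alpha-2\kappa)N$ honest ones. So there are at most $\lceil1/\kappa\rceil$ epochs.

*Bad cells per epoch.* Suppose an epoch accumulates $K$ bad cells. On those cells take $s_i=\operatorname{sign}(\bar z_i-m_i)$. Then

$$
\bar s\ge\Pr(g\le\sqrt\tau)\ge\tfrac12+5\kappa.
$$

At least $(1-\alpha-\kappa^2)N>N/2$ sensors score at least $\frac12+4\kappa$, so the epoch ends. The total number of bad cells is therefore at most $K\lceil1/\kappa\rceil=O(\ell^4)$. ∎

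### Proof of Proposition 1

The conditions pass to prefixes, so it suffices to check them at cell $M$. The $q$-th bad cell and the $q$-th alarm of a given level are stopping times. By Lemmas 4 and 5, our union bounds need cover only the first $\ell^5$ bad cells and the first $e^{(1+\delta)R_l}$ alarms of level $l$.

**(C1).** The $w_i$ are independent with variance $\tau$. Up to a term $O(L\tau)$, the differences $\bar z_i-z_i$ are independent centered Gaussians with variance $\tau/3$. Chi-square tail bounds give a total failure probability of $Me^{-\Omega(\ell^2)}=o(1)$.

**(C2).** Fix $I$ and $h$. Except with probability $e^{-\Omega(N)}$, more than $N/2$ honest sensors have $|\langle h,y_k-\bar z\rangle|\le\rho/4$. There are $e^{O(\ell\sqrt N)}$ pairs $(I,h)$.

**(C3).** This is Lemma 5.

**(C4).** The Brownian maximal inequality bounds the failure probability by $2\ell^5e^{-R_J/2}=o(1)$.

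**(C5).** The exponentials of the partial sums are martingales starting at $1$. By Ville's inequality, the condition on $\Xi_0$ fails with probability $O(MGe^{-(1+\delta)\ell})=o(1)$.

For level $l\ge1$, take a union bound over the alarm $b$, the integer $c-\lfloor z_b\rfloor$, and the offsets $j_l-b,\dots,j_J-b$. The failure probability is at most

$$
e^{(1+\delta)R_l}\,(4G+2)\,(1+1/\tau)^{J-l+1}\,e^{-(1+2\delta)R_l}.
$$

We have $R_l\ge\delta(J-l+1)R_J$ and $R_J/\log\ell\to\infty$. The bound is therefore at most $e^{-\delta R_l/2}$, and its sum over $l$ is $o(1)$.

**(C6), moderate $N$.** Here $\Psi\ge\frac12\log\ell$ eventually, so $G^2=\Omega(\log\ell)$. Also $R_J\le(\log\ell)^{3/2}$. The failure probability is at most

$$
2\exp\big(2R_J-\delta^2G^{15/4}/2\big)=o(1).
$$

**(C6), large $N$.** For a standard normal $g$, Gaussian integration gives

$$
\mathbb E\,\mathcal M_\varsigma(x,g)=1,\qquad
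\mathbb E\,\mathcal M_\varsigma(g+\nu,b)=e^{\varsigma\nu b-\nu^2/8}. \tag{11}
$$

The activity of cell $i$ and all residuals $y_{k,i-1}-\bar z_{i-1}$ are determined before cell $i$ starts. This includes the residuals of compromised sensors. By (11), $\Gamma^X_{j,\varsigma}(0,w/\sqrt\tau)$ is a nonnegative martingale in $j$ that starts at $1$. So the first inequality of (6) fails with probability at most $2e^{-L}$.

We prove the second inequality simultaneously for every set $I$ of at most $K'=\tau^{-1}\sqrt{\log N}$ reading cells. Note that $\log N\ge\exp(4(\log\ell)^{3/2})$ exceeds every power of $\ell$.

Partition the box $[-\ell^2,\ell^2]^I$ into cubes of side $\Theta(1/(\ell^5\log N))$. Each cube has Gaussian measure at least

$$
\exp\big(-O(K'(\ell^4+\log\log N))\big)\ge N^{-1/2}.
$$

There are thus at most $\sqrt N$ cubes for each $I$, and at most $(M+1)^{K'}\le\sqrt N$ sets $I$. By Chernoff's bound, w.h.p. every cube contains at least two thirds of its expected number of honest noise vectors $(g_{ki})_{i\in I}$.

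Now let $\nu,b$ have entries in $[-2\ell,2\ell]$, and put $F(g)=\prod_i\mathcal M_\varsigma(g_i+\nu_i,b_i)$. On the box, each partial derivative of $\log F$ is $O(\ell^2)$. Hence $F$ varies by a factor $1+o(1)$ on each cube.

Tilting the standard Gaussian law by $F$ gives independent normal coordinates with variance $3/4$ and means $O(\ell)$. The box therefore carries all but a fraction $2Me^{-\ell^4/2}=o(1)$ of $\mathbb EF$.

Dropping the nonnegative terms of the compromised sensors, we conclude that

$$
\Gamma^X_{j,\varsigma}(\nu,b)\ge\tfrac23(1-\alpha)(1-o(1))\,\mathbb EF\ge\tfrac14\,\mathbb EF.
$$

By (11), this is the second inequality of (6). ∎
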